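# Utilitarian Algorithm Configuration for All Quantiles at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A procedure that searches an infinite parameter space can only hope to compete with the top $\gamma$-fraction of configurations. Existing utilitarian procedures need a training phase on i.i.d. instances and a rule for dividing effort between the quantile $\gamma$ and the accuracy $\epsilon$. We show that both needs disappear if a second core is available on any fixed positive fraction of the instances. Our procedure, SOUP (Self-financing, Optimistic Utilitarian Portfolios), configures a solver while it is in use. On every sequence of instances, of any length, with probability $1-\delta$, its **total** utility is within $O(\log(1/\delta)/\gamma)$ of that of the top $\gamma$-quantile configuration, **for all $\gamma$ simultaneously**. SOUP is not given $\gamma$, $\delta$ or the length of the sequence. The bound is optimal up to a constant even among procedures that are given all three, so adapting to the quantile does not cost even a logarithmic factor. For i.i.d. instances, SOUP with random captimes also attains the optimal configuration time for two-core portfolios under every utility function, up to constant factors in time and accuracy.

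## 1 Introduction

*Algorithm configuration* asks for parameter settings under which a solver does well on the instances that its user cares about. In the utilitarian version of the problem, each run is scored by a decreasing function of its runtime. Graham & Leyton-Brown (2025) extended this version to infinite parameter spaces. Their procedure, COUP, samples configurations from a distribution and works in phases. Phase $p$ ends with a configuration whose utility is within $\epsilon_p$ of the top $\gamma_p$-quantile.

COUP leaves the schedule $(\epsilon_p,\gamma_p)$ to the user, who is poorly placed to choose it. If a rare configuration is far better than the rest, effort should go to $\gamma$. If many are slightly better, it should go to $\epsilon$. The user must also pay for training before receiving any benefit, and must trust that later instances will resemble the training set. We ask whether one execution can do as well against every quantile as a procedure built for that quantile alone, on the very instances that the user needs solved.

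With one core this is impossible. We show that it becomes possible if, on a $\beta$-fraction of the instances, we may run two configurations side by side and give the user the first answer. The benchmark remains a single configuration. Our procedure, SOUP, has the following guarantee (Theorem 1). For any set $G$ of configurations with sampling probability at least $\gamma$, with probability $1-\delta$, at all times,

$$
\text{total utility of SOUP}\;\ge\;\inf_{a\in G}\,(\text{total utility of }a)\;-\;O\!\left(\frac{\log(2/\delta)}{\beta^3\gamma}\right).
$$

The instances may be chosen by an adversary, and the parameter space needs no structure. The loss does not grow with the number of instances. After $R$ instances, and for fixed $\beta$, SOUP therefore meets every target on the curve $\epsilon\gamma=\Theta(\log(1/\delta)/R)$, and there is no schedule to choose.

The usual route to such a bound would be to sample a list of configurations and lose at most $O(i)$ against the $i$-th. We prove that no procedure can promise this for an arbitrary list. SOUP instead keeps a sampled configuration only when it has just beaten the incumbent. A win on the second core is utility that the user has actually received, and this utility pays for all future experiments on the longer list.

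Section 2 reviews earlier work. Section 3 presents SOUP and the main theorem. Section 4 adds captimes and bounds the configuration time for i.i.d. instances. Section 5 gives lower bounds, and Section 6 concludes.

## 2 Background

Graham et al. (2023a) derived utility functions over runtime from axioms, and interpreted $u(t)$ as the chance that an uncertain deadline has not passed by time $t$. Graham et al. (2023b) gave a configuration procedure for finite spaces, and COUP extended it to infinite ones. Growing a random sample in order to shrink $\gamma$ also appears in Kleinberg et al. (2019). Graham et al. (2026) replaced COUP's schedule with a data-dependent balancing rule. All of these procedures assume i.i.d. instances.

Sampling configurations from a distribution makes this an *infinite-armed bandit* problem. Returning one arm within $\epsilon$ of the top $\gamma$-quantile takes $\Omega(\log(1/\delta)/(\gamma\epsilon^2))$ samples (Aziz et al., 2018). Gong & Sellke (2023) match this up to a factor of $\log(1/\gamma)$ when the parameters are known. Competing with all quantiles at once goes back to Chaudhuri et al. (2009), who observe every arm in every round. With one pull per round, regret over $R$ rounds and $n\le R$ arms is $\Omega(\sqrt{nR})$ (Auer et al., 2002), and not knowing how common good arms are costs a further polynomial factor (Hadiji, 2019; Zhu & Nowak, 2020).

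Running solvers in parallel is an established practice (Gomes & Selman, 1997). Hydra (Xu et al., 2010) grows a portfolio according to marginal contributions, and ReACT (Fitzgerald et al., 2014) races a pool of configurations on arriving instances. SOUP shares the intuition behind both heuristics.

The closest theory concerns bandits with *probes*. Bhaskara et al. (2023) showed that receiving the better of two choices gives horizon-independent regret under full information, even if the second choice is used in only a fraction of rounds. They left the adversarial bandit case open. For exp-concave losses, Saad & Blanchard (2023) obtained high-probability regret $O(n^2\log(n/\delta))$ by combining and observing two of $n$ experts. Guan (2026, Theorem 8) obtained expected regret $32(n-\sqrt n)$ with two probes on any fixed reward table with $n$ arms. One can apply Guan's policy to $\log(1/\delta)/\gamma$ sampled configurations, but this fixes $\gamma$ and $\delta$ in advance. It also fails to bound expected regret uniformly in the horizon, even for known $\gamma$, because any fixed sample may miss the good configurations.

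Our way of weighting configurations that are already on the list draws on this literature. That the gain from a second probe can cancel the cost of learning is the idea of Bhaskara et al. and Guan. Optimistic estimates of same-round differences appear in Saad & Blanchard. Inverse-square weights come from Audibert & Bubeck (2010), and square-root exploration from Avner et al. (2012). Controlling several arms with one supermartingale follows Neu (2015). Our contribution is the way the list grows, and the proof that a list grown in this way competes with the whole space at every scale.

## 3 The Case of Arbitrary Instances: SOUP

Let $\mathcal A$ be a set of configurations, and let $\mathcal D$ be a distribution on $\mathcal A$ from which we can sample. Configuration $a$ takes time $t_{aj}\in[0,\infty]$ on instance $j$, where random seeds count as part of the instance. The utility function $u$ is non-increasing, with $u(0)=1$ and $u(\infty)=\lim_{t\to\infty}u(t)=0$. All sets and functions are assumed to be (jointly) measurable.

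In round $r$ the environment chooses a distribution over *score functions* $X_r:\mathcal A\to[0,1]$. This choice may depend on everything that happened in earlier rounds. The procedure picks an *incumbent* $a$ and possibly a *challenger* $a'$, and observes their scores only. Given the past, $X_r$ is independent of these picks. We write $\mathbb E_r$ for expectation given the past and the environment's choice. For fixed $a,a'$, define

$$
U_r(a)=\mathbb E_r[X_r(a)],\qquad g_r(a,a')=\mathbb E_r\big[(X_r(a')-X_r(a))_+\big].
$$

The expected value of the better score is $U_r(a)+g_r(a,a')$. Let $W_r$ be this quantity for the pair picked in round $r$, taking $a'=a$ if there is no challenger.

The main example is $X_r(a)=u(t_{aj_r})$ for an arbitrary sequence of instances $j_1,j_2,\dots$. In that case $W_r=u(\min\{t_{aj_r},t_{a'j_r}\})$ is exactly the utility that the user receives. Allowing random scores lets the same analysis cover random instances and capped runs in Section 4.

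**Definition 1 (regret).** The regret against a set $G\subseteq\mathcal A$ after $R$ rounds is
$$
\mathrm{Reg}_R(G)=\inf_{a\in G}\sum_{r\le R}U_r(a)-\sum_{r\le R}W_r .
$$

SOUP (Algorithm 1) keeps a list $a_1,\dots,a_n$, in which repeats count as separate entries. Each entry has a *budget* $b_i$. The budget measures how much further that entry may pull ahead of the procedure, so entries with small budgets are run most often. In a *review* the challenger comes from the list. In a *trial* it is a fresh sample, which may be admitted if it wins.

---

**Algorithm 1: SOUP**

**Input:** distribution $\mathcal D$; fraction $\beta\in(0,1]$ of rounds that use a second core.

Set $\lambda=\beta/72$, $\ \alpha=\lambda/32$, $\ \eta=\alpha\beta/128$. Set $n\gets1$ and $b_1\gets1$, and draw $a_1\sim\mathcal D$.

In each round $r=1,2,\dots$:

1. For $i\le n$, set
$$p_i=\frac{b_i^{-2}}{\sum_k b_k^{-2}},\qquad q_i=\frac13\left(p_i+\frac1n+\frac{b_i^{-1}}{\sum_k b_k^{-1}}\right).$$
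2. Draw $K\sim p$. The incumbent is $a_K$. Independently, do one of the following.
   - **With probability $1-\beta$:** run $a_K$ alone.
   - **With probability $\beta/2$ (review):** draw $I\sim q$, run $a_K$ and $a_I$, and let $d=X_r(a_I)-X_r(a_K)$. Set
   $$z=\frac{\alpha|d|}{q_I},\qquad v=\frac{\alpha d}{q_I}+\lambda z,\qquad \sigma=p_I(v+\lambda z).$$
   Add $\sigma$ to every budget, and subtract $v$ from $b_I$.
   - **With probability $\beta/2$ (trial):** draw $a\sim\mathcal D$, and run $a_K$ and $a$. With probability $\eta\,(X_r(a)-X_r(a_K))_+$, *admit* $a$: add $1$ to every budget, then set $n\gets n+1$, $a_n\gets a$ and $b_n\gets n$.

---

Let $n_R$ be the length of the list after round $R$, with $n_0=1$. The proofs of all statements are in Appendix A. We first check that no budget is ever exhausted.

**Lemma 1.** At every point of every execution, all $b_i>0$ and $\sum_i 1/b_i\le1$.

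The analysis compares both SOUP and its competitors with an intermediate quantity $V_r$. Using the list and weights at the start of round $r$, define

$$
\bar U_r=\sum_k p_kU_r(a_k),\qquad h_r=\sum_{i,k}p_ip_k\,g_r(a_k,a_i),\qquad V_r=\bar U_r+\frac{\beta}{12}h_r .
$$

Thus $V_r$ is the mean utility of the incumbent plus a small share of what a second core adds. Let $\Delta_{i,r}$ be the change in $b_i$ if round $r$ is a review, and $0$ otherwise. The next lemma says that budgets tend to fall when their entries do better than $V_r$. It holds for a whole group of entries at once, which is how we avoid paying twice for $\log(1/\delta)$.

**Lemma 2.** Let $H$ be a set of list indices determined before round $r$, and suppose that $n_{r-1}\le M$. Then
$$
\mathbb E_r\exp\left(\frac1M\sum_{i\in H}\Big[\Delta_{i,r}+\frac{\alpha\beta}{2}\big(U_r(a_i)-V_r\big)\Big]\right)\le1 .
$$

Admissions happen only after wins, so a long list is evidence that SOUP has earned a large surplus over $V_r$.

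**Lemma 3.** For any $s>0$, with probability at least $1-e^{-s}$, for all $R$,
$$
\sum_{r\le R}(W_r-V_r)\ge\frac{n_R-1}{4\eta}-\frac s\eta .
$$

The central step is to handle configurations that are not on the list. Such a configuration can gain on the incumbent only by winning, and its rate of admission is proportional to its wins. We therefore give each configuration its own clock, which counts its wins. Either some member of $G$ has won very little, or several members of $G$ have been admitted early by their own clocks. This holds however the wins are spread over time and over $G$.

**Lemma 4.** Fix $G$ with $\mathcal D(G)\ge\gamma>0$ and an integer $s\ge1$, and let $M=512s/(\beta\gamma)$. With probability at least $1-2e^{-s}$, for all $R$ with $n_R\le M$,
$$
\inf_{a\in G}\sum_{r\le R}\big(U_r(a)-V_r\big)\le\frac{M}{16\eta}.
$$

Each list entry thus brings in about $1/(4\eta)$ and costs about $1/(16\eta)$. Once the list is long enough to represent $G$, further growth pays for itself.

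**Theorem 1.** Fix any $G\subseteq\mathcal A$ with $\mathcal D(G)\ge\gamma>0$ and any $\delta\in(0,1)$, and let $s=\lceil\ln(5/\delta)\rceil$. With probability at least $1-\delta$, for all $R\ge1$, SOUP satisfies
$$
\mathrm{Reg}_R(G)\;\le\;\frac1{8\eta}\left(\frac{266\,s}{\beta\gamma}-n_R\right)\;\le\;\frac{10^7\,s}{\beta^3\gamma}.
$$

Since SOUP does not depend on $\delta$, integrating the tail gives $\mathbb E[\sup_R\mathrm{Reg}_R(G)]=O(1/(\beta^3\gamma))$. The first inequality also gives a certificate that the user can read off during execution: once the list holds $266s/(\beta\gamma)$ entries, the regret against $G$ is never positive again.

To pass to quantiles, suppose that the environment's choices are fixed in advance, and let $U(a)=\frac1R\sum_{r\le R}U_r(a)$. Following Graham & Leyton-Brown (2025), let
$$
OPT^\gamma=\sup\Big\{\mu:\Pr_{a\sim\mathcal D}[U(a)\le\mu]\le1-\gamma\Big\}.
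$$
With $s$ as in Theorem 1, define the observable quantity
$$
\epsilon_R(\gamma)=\frac1{8\eta R}\left(\frac{266\,s}{\beta\gamma}-n_R\right)\le\frac{10^7s}{\beta^3\gamma R}.
$$

**Corollary 1.** For every such environment and every $R$, with probability at least $1-\delta$,
$$
\frac1R\sum_{r\le R}W_r\ge OPT^\gamma-\epsilon_R(\gamma)\qquad\text{for all }\gamma\in(0,1)\text{ simultaneously.}
$$

SOUP can also take suggestions from a model-based search. Suppose that the trial in round $r$ draws from a distribution $\mathcal D_r\ge\mathcal D/2$ chosen using the past. Lemmas 1–3 are unaffected, and the lower bound on the admission rate in the proof of Lemma 4 is halved. So Theorem 1 holds with $\gamma/2$ in place of $\gamma$ in its bounds.

## 4 The Case of Random Instances: Configuration Time

We now return to the setting of COUP, in which instances are i.i.d., runs can be capped, and training costs CPU time. Write $U(a)=\mathbb E_j[u(t_{aj})]$ and $U(a,a')=\mathbb E_j[u(\min\{t_{aj},t_{a'j}\})]$, and define $OPT^\gamma$ from $U(a)$ as above. A *portfolio* is a distribution over pairs of configurations. To use it, we draw a pair for each new instance. Its utility is the mean of $U(a,a')$.

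**Definition 2 ($(\epsilon,\gamma)$-optimal).** A portfolio is $(\epsilon,\gamma)$-optimal if its utility is at least $OPT^\gamma-\epsilon$.

We choose captimes by treating $u$ as the survival function of a deadline. This is a form of unbiased random truncation (Rhee & Glynn, 2015). Fix a *floor* $\tau\in[0,1)$. In round $r$, draw a fresh instance $j_r$ and a uniform $\xi_r\in(0,1)$, and set
$$
X_r(a)=\mathbf 1\{u(t_{aj_r})>\xi_r+\tau\},\qquad \kappa_r=\sup\{t\ge0:u(t)>\xi_r+\tau\},
$$
with $\sup\emptyset=0$. A run with captime $\kappa_r$ reveals any runtime of at most $\kappa_r$, so it determines the score. Both cores use this captime. When stopped after $R$ rounds, SOUP returns the uniform distribution over the $R$ pairs it has picked.

The cost depends on $u$ only through the area
$$
A(\tau)=\int_0^\infty(u(t)-\tau)_+\,dt .
$$

**Theorem 2.** The first $R$ rounds take expected CPU time at most $(1+\beta)R\,A(\tau)$. The returned portfolio is $(\tau+\epsilon_R(\gamma),\gamma)$-optimal in both of the following senses.

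1. For each $R$, with probability at least $1-\delta$, it is so for all $\gamma$.
2. For each $\gamma$, with probability at least $1-\delta$, it is so for all $R$.

In particular, for $\epsilon\in(0,1)$, taking $\beta=1$ and $\tau=\epsilon/2$ gives an $(\epsilon,\gamma)$-optimal portfolio with probability at least $1-\delta$ in expected time
$$
O\!\left(\frac{A(\epsilon/2)\log(2/\delta)}{\gamma\epsilon}\right).
$$

If $A(0)<\infty$ we can take $\tau=0$, and then none of $\epsilon$, $\gamma$ or $\delta$ is an input. This covers the uniform utility function used to evaluate COUP, for which $A(0)=\kappa_0/2$. The log-Laplace function with exponent $1$ does need a floor, but the cost is only logarithmic: $A(\tau)=\kappa_0\big(\frac14+\frac12\ln\frac1{2\tau}\big)$ for $\tau\le\frac12$.

Because the guarantee covers every quantile, it automatically selects the best exchange between probability and utility. For example, let $U^*=\sup_aU(a)$ and suppose that $\mathcal D\{a:U(a)\ge U^*-x\}\ge x^\theta$ for all $x\in(0,1]$. Take $\beta=1$ and $\tau=0$. Setting $x=(s/R)^{1/(1+\theta)}$ and $\gamma=x^\theta$ shows that the portfolio is within $O\big((s/R)^{1/(1+\theta)}\big)$ of $U^*$, without any knowledge of $\theta$.

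## 5 Lower Bounds

In this section a procedure may know every parameter of its target and may run any configuration it likes. It learns about runtimes only by performing runs. We first show that, for fixed $\beta$, Theorem 1 has the right dependence on $\gamma$ and $\delta$.

**Theorem 3.** Consider any procedure that runs at most two configurations per round.

1. Let $\mathcal D$ be uniform on $[0,1]$, let $\gamma\le1/4$ and $\delta<1/2$, and let $R=\lfloor\ln(1/(2\delta))/(8\gamma)\rfloor$. There are a fixed instance sequence and a set $G$ with $\mathcal D(G)\ge\gamma$ such that $\mathrm{Reg}_R(G)=R$ with probability greater than $\delta$.
2. Let $\mathcal A=\{1,2,\dots\}$. If $\mathbb E[\mathrm{Reg}_R(\{i\})]\le B_i$ for every $i$, every $R$ and every fixed instance sequence, then $\sum_i1/(2B_i+1)\le4$.

Part 2 rules out $B_i=O(i)$, which is what the usual analysis of a growing sample would need in order to reach $O(1/\gamma)$ for all $\gamma$. It also shows that SOUP realizes every achievable profile of regrets on a countable space, up to a constant. Given such a profile, choose $\mathcal D$ with $\mathcal D(\{i\})\ge1/(8B_i+4)$. Theorem 1 with $\beta=1$ then gives expected regret $O(B_i+1)$ against each $i$.

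The time bound is also tight, apart from a constant factor and the constant inside $A$.

**Theorem 4.** Fix any $u$, any $\epsilon>0$, $\gamma\le1/16$ and $\delta<1/2$, and let $\mathcal D$ be uniform on $[0,1]$. Suppose that on every i.i.d. input a procedure halts almost surely and returns an $(\epsilon,\gamma)$-optimal portfolio with probability at least $1-\delta$. Then on some input its expected CPU time is at least
$$
\frac{A(2\epsilon)\ln(1/(2\delta))}{8\gamma\epsilon}.
$$
This holds even if the procedure can reuse instances and resume runs.

When $A(0)<\infty$, we have $A(2\epsilon)\ge A(0)/2$ for all small enough $\epsilon$. For such utility functions, the single procedure SOUP with $\beta=1$ and $\tau=0$ reaches every sufficiently demanding target $(\epsilon,\gamma,\delta)$ within a constant factor of the best worst-case time for that target alone.

## 6 Conclusion

An occasional second core lets a solver be configured over an infinite space while it is in use, on arbitrary instances, at a bounded total loss. The loss has the optimal order in $\gamma$ and $\delta$ for all quantiles at once.

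The result has several limits. Our constants are large and we report no experiments, so we make no claim that Algorithm 1 is practical as written. The benchmark is a single configuration, whereas the output in Section 4 is a distribution over pairs. SOUP also needs both scores, so the slower run continues until it finishes or is capped. We do not know whether the factor $\beta^{-3}$ is necessary, or whether the same bound can hold on each interval of time, which would let a procedure track drifting instances.

## A Deferred Proofs

We use two standard facts. The first is that $e^x\le1+x+x^2$ for $|x|\le1$. The second is Ville's inequality: if $Z_1,Z_2,\dots$ are adapted and $\mathbb E_r[e^{Z_r}]\le1$ for every $r$, then with probability at least $1-e^{-s}$ we have $\sum_{r\le R}Z_r\le s$ for all $R$.

### Proof of Lemma 1

The claim holds initially. Suppose that it holds at the start of a round, so that in particular every $b_i\ge1$.

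*Admissions.* The function $f(x)=x/(1+x)$ is increasing and concave. If the list has $n$ entries before the admission, then
$$
\sum_{i\le n}\frac1{b_i+1}=\sum_{i\le n}f(1/b_i)\le nf(1/n)=\frac n{n+1}.
$$
The new entry contributes $1/(n+1)$, so the claim is preserved.

*Reviews.* Since $\sum_k1/b_k\le1$, we have $q_I\ge\frac13\max\{p_I,1/n,1/b_I\}$. As $|d|\le1$, this gives $p_Iz\le3\alpha$ and $z\le3\alpha\min\{n,b_I\}$. We also have $|v|\le(1+2\lambda)z$, $\ |\sigma|\le(1+2\lambda)p_Iz$ and $3(1+2\lambda)^2\le4$. Therefore
$$
|\sigma|\le4\alpha,\quad |v|\le4\alpha\min\{n,b_I\},\quad \sigma^2\le4\alpha p_Iz,\quad v^2\le4\alpha z\min\{n,b_I\}.\tag{1}
$$
The change in $b_i$ is $\Delta_i=\sigma-v\mathbf 1\{i=I\}$. By (1), $|\Delta_i|\le8\alpha b_i\le b_i/2$. So the budgets remain positive, and
$$
\frac1{b_i+\Delta_i}-\frac1{b_i}=-\frac{\Delta_i}{b_i^2}+\frac{\Delta_i^2}{b_i^2(b_i+\Delta_i)}\le-\frac{\Delta_i}{b_i^2}+\frac{2\Delta_i^2}{b_i^3}.
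$$
With $S=\sum_kb_k^{-2}$, we obtain
$$
\begin{aligned}
\frac1S\sum_i\Big(\frac1{b_i+\Delta_i}-\frac1{b_i}\Big)
&\le-\sum_ip_i\Delta_i+2\sum_i\frac{p_i\Delta_i^2}{b_i}&&\text{(definition of }p)\\
&\le-(\sigma-p_Iv)+4\sigma^2+\frac{4p_Iv^2}{b_I}&&(b_i\ge1)\\
&\le(-\lambda+32\alpha)\,p_Iz&&\text{(by (1))}\\
&=0&&\text{(choice of }\alpha).
\end{aligned}
$$
No other step changes a budget. ∎

### Proof of Lemma 2

Let $Z=\frac1M\sum_{i\in H}\Delta_{i,r}$, which is $0$ unless the round is a review. In a review, $Z=(|H|\sigma-v\chi)/M$, where $\chi=\mathbf 1\{I\in H\}$. Since $|H|\le n_{r-1}\le M$, the bounds (1) give $|Z|\le8\alpha\le1$ and
$$
Z^2\le\frac{2|H|^2\sigma^2+2v^2\chi}{M^2}\le\frac{8\alpha z\,(|H|p_I+\chi)}M\le\frac{\lambda z\,(|H|p_I+\chi)}M .
$$
Substituting the definitions of $v$ and $\sigma$, the terms in $\lambda z\chi$ cancel, leaving
$$
M(Z+Z^2)\le|H|\,p_I\Big(\frac{\alpha d}{q_I}+3\lambda z\Big)-\chi\,\frac{\alpha d}{q_I}.
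$$
Given the past and given that the round is a review, $I\sim q$, $K\sim p$ and $X_r$ are independent. Under this conditioning,
$$
\begin{aligned}
\mathbb E[p_Id/q_I]&=\sum_{i,k}p_ip_k\big(U_r(a_i)-U_r(a_k)\big)=0,\\
\mathbb E[p_Iz]&=\alpha\sum_{i,k}p_ip_k\,\mathbb E_r|X_r(a_i)-X_r(a_k)|=2\alpha h_r,\\
\mathbb E[\chi d/q_I]&=\sum_{i\in H}\big(U_r(a_i)-\bar U_r\big).
\end{aligned}
$$
A review has probability $\beta/2$, and $\bar U_r+6\lambda h_r=V_r$. Hence
$$
\mathbb E_r[e^Z]\le1+\mathbb E_r[Z+Z^2]\le1-\frac{\alpha\beta}{2M}\sum_{i\in H}\big(U_r(a_i)-V_r\big).
$$
Applying $1+x\le e^x$ and rearranging proves the lemma. ∎

### Proof of Lemma 3

Let $N_r$ indicate an admission in round $r$. Let $\Gamma_r=W_r-U_r(a_K)\in[0,1]$ be the gain from the challenger, and let $\bar g=\mathbb E_r[\Gamma_r]$. Then
$$
\mathbb E_r[W_r-\bar U_r]=\bar g,\qquad \mathbb E_r[N_r]\le\eta\bar g,\qquad \bar g\ge\frac\beta6h_r .\tag{2}
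$$
The second relation holds because a trial of $a$ against $a_K$ ends in admission with probability $\eta\,g_r(a_K,a)$. The third holds because a review has probability $\beta/2$ and $q\ge p/3$.

The variance of the incumbent's utility satisfies
$$
\mathbb E_r\big[(U_r(a_K)-\bar U_r)^2\big]=\frac12\sum_{i,k}p_ip_k\big(U_r(a_i)-U_r(a_k)\big)^2\le\frac12\sum_{i,k}p_ip_k\,\mathbb E_r|X_r(a_i)-X_r(a_k)|=h_r .
$$
It follows that $\mathbb E_r[(W_r-\bar U_r)^2]\le2h_r+2\bar g\le14\bar g/\beta$.

Let $Z=N_r/4-\eta(W_r-\bar U_r)$. Then $|Z|\le1$ and $Z^2\le N_r/8+2\eta^2(W_r-\bar U_r)^2$. So
$$
\begin{aligned}
\mathbb E_r[e^Z]&\le1+\mathbb E_r[Z]+\mathbb E_r[Z^2]\\
&\le1-\tfrac34\eta\bar g+\tfrac18\eta\bar g+28\eta^2\bar g/\beta&&\text{(by (2))}\\
&\le1-\tfrac12\eta\bar g&&(28\eta/\beta\le1/8)\\
&\le\exp(-\eta\beta h_r/12)&&\text{(by (2))}.
\end{aligned}
$$
Equivalently, $\mathbb E_r\exp\big(N_r/4-\eta(W_r-V_r)\big)\le1$. The lemma follows from Ville's inequality and $\sum_{r\le R}N_r=n_R-1$. ∎

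### Proof of Lemma 4

For every $a\in\mathcal A$, whether or not it is ever sampled, define
$$
y_r(a)=\sum_kp_k\,g_r(a_k,a)\in[0,1],\qquad Y_R(a)=\sum_{r\le R}y_r(a),
$$
using the list and weights at the start of round $r$. Since $y_r(a)\ge U_r(a)-\bar U_r\ge U_r(a)-V_r$, we have
$$
\sum_{r\le R}\big(U_r(a)-V_r\big)\le Y_R(a).\tag{3}
$$
Let $L=M/(64\eta)\ge1$. Call the admission of $a$ in round $r$ *early* if $a\in G$ and $Y_{r-1}(a)<L$. We define two events, each of probability at least $1-e^{-s}$.

*First event.* Let $E_r$ indicate an early admission in round $r$. Its conditional probability is
$$
e_r=\frac{\beta\eta}2\int_Gy_r(a)\,\mathbf 1\{Y_{r-1}(a)<L\}\,d\mathcal D(a).
$$
For each $a$, the integrands summed over $r\le R$ total at least $\min\{Y_R(a),L\}$. Moreover, $\mathbb E_r[\exp(-E_r)]=1-(1-e^{-1})e_r\le\exp(-e_r/2)$. Ville's inequality applied to $e_r/2-E_r$ gives, for all $R$,
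$$
\sum_{r\le R}E_r\ge\frac{\beta\eta}4\int_G\min\{Y_R(a),L\}\,d\mathcal D(a)-s.\tag{4}
$$

*Second event.* Mark the entries created by the first $s$ early admissions. Let $H_r$ be the set of marked entries admitted before round $r$. This set is determined by the past. Apply Ville's inequality to the exponent in Lemma 2 with $H=H_r$, replacing the exponent by $0$ once $n_{r-1}>M$. For all $R$ with $n_R\le M$, this gives
$$
\sum_{r\le R}\sum_{i\in H_r}\Big[\Delta_{i,r}+\frac{\alpha\beta}2\big(U_r(a_i)-V_r\big)\Big]\le sM.\tag{5}
$$

Now suppose that both events hold, and fix $R$ with $n_R\le M$. If some $a\in G$ has $Y_R(a)<L$, then (3) already proves the claim.

Otherwise, by (4), the number of early admissions up to round $R$ is at least $\beta\eta\gamma L/4-s=s$. So the set $H$ of entries marked by the end of round $R$ has exactly $s$ elements. Let $r_i\le R$ be the round in which $i\in H$ was admitted.

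An entry's budget starts out equal to the length of the list, and each later admission raises both by one. By Lemma 1, at the end of round $R$,
$$
\sum_{r_i<r\le R}\Delta_{i,r}=b_i-n_R\ge-M .
$$
Substituting this into (5) and using $\alpha\beta=128\eta$,
$$
\sum_{i\in H}\ \sum_{r_i<r\le R}\big(U_r(a_i)-V_r\big)\le\frac{4sM}{\alpha\beta}=\frac{sM}{32\eta}.
$$
So for some $i\in H$ the inner sum is at most $M/(32\eta)$. This entry was admitted early, so $a_i\in G$ and, by (3),
$$
\sum_{r\le r_i}\big(U_r(a_i)-V_r\big)\le Y_{r_i}(a_i)\le L+1\le\frac M{32\eta}.
$$
Adding the two bounds completes the proof. ∎

### Proof of Theorem 1

Apply Lemma 3 with $s$. For each $\ell=0,1,2,\dots$, apply Lemma 4 with $2^\ell s$, so that its size limit is $M_\ell=2^\ell\cdot512s/(\beta\gamma)$. The total failure probability is at most
$$
e^{-s}+2\sum_{\ell\ge0}e^{-2^\ell s}\le e^{-s}+\frac{2e^{-s}}{1-e^{-s}}\le5e^{-s}\le\delta .
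$$
Suppose that no failure occurs. Given $R$, let $\ell$ be the smallest index with $n_R\le M_\ell$. Either $\ell=0$ or $M_\ell<2n_R$, so $M_\ell\le M_0+2n_R$. Then
$$
\begin{aligned}
\mathrm{Reg}_R(G)&=\inf_{a\in G}\sum_{r\le R}\big(U_r(a)-V_r\big)-\sum_{r\le R}(W_r-V_r)&&\text{(definition)}\\
&\le\frac{M_0+2n_R}{16\eta}-\frac{n_R-1}{4\eta}+\frac s\eta&&\text{(Lemmas 4 and 3)}\\
&=\frac1{8\eta}\Big(\frac{256s}{\beta\gamma}+2+8s-n_R\Big)&&\text{(value of }M_0)\\
&\le\frac1{8\eta}\Big(\frac{266s}{\beta\gamma}-n_R\Big)&&(s\ge1,\ \beta\gamma\le1).
\end{aligned}
$$
Finally, $1/(8\eta)=36864/\beta^2$ and $266\cdot36864<10^7$. ∎

### Proof of Corollary 1

For every $\mu<OPT^\gamma$ we have $\mathcal D\{a:U(a)>\mu\}\ge\gamma$. Letting $\mu$ increase to $OPT^\gamma$ shows that $G_\gamma=\{a:U(a)\ge OPT^\gamma\}$ has measure at least $\gamma$. This set does not depend on the execution. Define
$$
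Q=\sum_{r\le R}W_r-\frac{n_R}{8\eta},\qquad c_\gamma=R\cdot OPT^\gamma-\frac{266s}{8\eta\beta\gamma}.
$$
Theorem 1 gives $\Pr[Q\ge c_\gamma]\ge1-\delta$ for each $\gamma$. The variable $Q$ does not depend on $\gamma$ and the numbers $c_\gamma$ are deterministic, so these events are nested. By continuity of probability, $\Pr[Q\ge\sup_\gamma c_\gamma]\ge1-\delta$, which is the claim. ∎

### Proof of Theorem 2

Since $u$ is non-increasing, $\kappa_r$ is the length of the interval $\{t\ge 0:u(t)>\xi_r+\tau\}$. Thus
$$
\mathbb E[\kappa_r]=\int_0^\infty\Pr[u(t)>\xi_r+\tau]\,dt=A(\tau).
$$
The number of runs in a round has mean $1+\beta$ and is independent of $\kappa_r$. This gives the time bound.

For the scores of Section 4,
$$
U_r(a)=\mathbb E_j\big[(u(t_{aj})-\tau)_+\big]\ge U(a)-\tau .
$$
The two cores share $j_r$ and $\xi_r$. So if $(a,a')$ is the pair picked in round $r$, then
$$
W_r=\mathbb E_j\big[(u(\min\{t_{aj},t_{a'j}\})-\tau)_+\big]\le U(a,a').
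$$
The portfolio's utility is therefore at least $\frac1R\sum_{r\le R}W_r$, and the top $\gamma$-quantile of $U_r$ is at least $OPT^\gamma-\tau$. Part 1 now follows from Corollary 1. Part 2 follows from Theorem 1 with $G=\{a:U(a)\ge OPT^\gamma\}$, which does not depend on $R$. For the last statement, take $R=\lceil2\cdot10^7s/(\gamma\epsilon)\rceil$. ∎

### Proof of Theorem 3

Call the input on which no run ever finishes the *null input*.

*Part 1.* Divide $[0,1]$ into $N$ equal cells, and make each cell *good* independently with probability $2\gamma$. Let $G$ be the union of the good cells. Configurations in $G$ finish every instance at time $0$, and the others never finish.

Fix the procedure's random choices. On the null input, its first $R$ rounds touch at most $2R$ cells. None of these is good with probability at least
$$
(1-2\gamma)^{2R}\ge e^{-8\gamma R}\ge2\delta .
$$
In that case the execution is the same as on the null input and earns nothing. For large $N$, the probability that $\mathcal D(G)<\gamma$ is less than $\delta$. So with probability greater than $\delta$, over both $G$ and the procedure's choices, we have $\mathcal D(G)\ge\gamma$ and $\mathrm{Reg}_R(G)=R$. By averaging, some fixed $G$ has the required property.

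*Part 2.* The null input shows that $B_i\ge0$. Let $\ell_i=\lfloor2B_i\rfloor+1$, and take any block of $\ell_i$ consecutive rounds. Modify the null input so that configuration $i$ finishes at time $0$ throughout this block.

At the end of the block, the regret against $i$ is nonnegative, and it equals $\ell_i$ if $i$ was not run in the block. The two inputs produce the same execution until $i$ is first run in the block. So on the null input, $i$ is run in the block with probability at least $1-B_i/\ell_i\ge1/2$.

Counting expected runs over the first $R$ rounds of the null input gives, for every $m$,
$$
\sum_{i\le m}\tfrac12\lfloor R/\ell_i\rfloor\le2R .
$$
Divide by $R$, let $R\to\infty$ and then $m\to\infty$, and use $\ell_i\le2B_i+1$. ∎

### Proof of Theorem 4

Consider the execution on the null input. Let $m(t)$ be the number of configuration–instance pairs whose run reaches elapsed time $t$. The total CPU time is at least $\int_0^\infty m(t)\,dt$.

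Fix $t$ with $u(t)\ge2\epsilon$, and let $\rho=2\epsilon/u(t)$. We build a random alternative input. Divide $[0,1]$ into $N$ equal cells, each good independently with probability $2\gamma$. An instance consists of $N$ hidden independent Bernoulli$(\rho)$ bits, one for each cell. A configuration finishes at time $t$ if its cell is good and its cell's bit is $1$. Otherwise it never finishes. Configurations in good cells have utility $2\epsilon$. So $OPT^\gamma=2\epsilon$, except with a probability $\zeta_N$ that tends to $0$ as $N\to\infty$.

Fix the procedure's random choices. Let $m_c$ be the number of distinct instances on which the null execution runs some configuration of cell $c$ up to time $t$, so that $\sum_cm_c\le m(t)$. Let $\mathcal E$ be the event that none of these runs would finish on the alternative input. On $\mathcal E$ the two executions coincide. By Jensen's inequality,
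$$
\Pr[\mathcal E]=\prod_c\big(1-2\gamma+2\gamma(1-\rho)^{m_c}\big)\ge\prod_c(1-2\gamma\rho)^{m_c}\ge e^{-4\gamma\rho\,m(t)} .
$$

Given $\mathcal E$, each cell is good with probability at most $2\gamma$, by Bayes' rule. The utility of a pair is at most $2\epsilon$ times the number of its members that lie in good cells. So given $\mathcal E$, the returned portfolio has expected utility at most $8\gamma\epsilon\le\epsilon/2$. By Markov's inequality, its utility is below $\epsilon$ with conditional probability at least $1/2$. This is a failure whenever $OPT^\gamma=2\epsilon$.

Averaging over the procedure's choices and applying Jensen's inequality again,
$$
\delta+\zeta_N\ge\tfrac12\,\mathbb E\big[e^{-4\gamma\rho\,m(t)}\big]\ge\tfrac12\,e^{-4\gamma\rho\,\mathbb E[m(t)]}.
$$
The null execution does not depend on $N$. Letting $N\to\infty$ gives
$$
\mathbb E[m(t)]\ge\frac{u(t)\ln(1/(2\delta))}{8\gamma\epsilon}.
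$$
Integrating over $\{t:u(t)\ge2\epsilon\}$, where the integral of $u$ is at least $A(2\epsilon)$, proves the bound on the null input. ∎
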